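\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Limit laws for Bayesian optimal designs for dose-response curves with common parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dose-finding studies with several administration frequencies lead to Emax models that share the placebo effect and possibly the maximum effect. We ask what the Bayesian $D$-optimal design, in the class of all designs, looks like when little is known about the $ED_{50}$ values. As the prior spreads out on the logarithmic scale, the optimal allocation, expressed in prior quantiles, converges to a continuous law. This law depends on the prior only through its copula. For one curve, and for perfectly dependent curves with equal variances, it is the inverse of a beta distribution function. For equal variances, an integral test on the diagonal of the copula decides exactly whether its density is bounded at low doses. Boundedness implies that the optimal design for every sufficiently wide prior has no placebo arm. In particular, with independent wide priors, two or more curves never use placebo, although a single curve always does.
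\end{abstract}

\section{Introduction}

A Phase II trial may have to select a dosing schedule along with a dose. Each schedule has its own dose-response curve, but the curves start from the same placebo response and may approach the same plateau. They then differ only in the dose giving half of the maximum effect, the $ED_{50}$. A good design depends on these doses, which are usually uncertain when the trial is planned.

Design theory for such models was initiated by \citet{feller}. For Emax curves with a common location parameter they show, for example, that a locally $D$-optimal design assigns a proportion $1/m$ of the patients to placebo, where $m$ is the number of parameters. \citet{sk} account for parameter uncertainty through the Bayesian $D$-criterion. They establish an equivalence theorem and study saturated designs under priors that are independent across the groups. All the designs they give contain placebo. They also point out that analytical descriptions of the optimum amongst all designs are lacking.

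This gap matters most for wide priors. \citet{cl} observed numerically that Bayesian optimal designs acquire more support points as the prior is dispersed, and \citet{bd} proved, for a broad class of models, that the number of points is unbounded. Criteria based on non-informative priors are studied by \citet{burghaus}. None of these results says where the patients are eventually allocated. To our knowledge this has not been determined even for a single Emax curve.

The present paper answers this question for any number of curves, arbitrary variances and arbitrary prior dependence between the groups. An observation is informative about its own $ED_{50}$ only if the dose is of the same order of magnitude. Otherwise it serves as an observation of the placebo response or of the plateau. The first effect alone would suggest spreading the doses like the prior; a rule of this kind is known from maximising the expected logarithm of a scalar Fisher information in neural coding \citep{gs}. The second effect changes the limit and couples the groups. It also has a consequence that is exact for sufficiently wide priors. With independent priors, the low doses of one group usually supply the placebo information that another group lacks, and the optimal weight of the placebo arm is zero.

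In Section \ref{secmodel} we introduce the models and the priors. The limit law is given in Section \ref{seclimit}, and the placebo arm is investigated in Section \ref{secplacebo}. In Section \ref{secmany} we show that with many groups a $35$-fold prior range suffices to remove the placebo arm. Section \ref{secex} contains examples, and the proofs are collected in the appendix.

\section{Models and optimality criterion}\label{secmodel}

\subsection{Models and priors}

Let $\mathcal P$ be a partition of the groups $\{1,\ldots,M\}$ into $p$ blocks. A patient of group $i\in B\in\mathcal P$ who receives the dose $d\in[0,d^{(i)}_{\max}]$ has the response
\begin{equation}\label{model}
Y=\theta_0+\theta_B\,\frac{d}{\theta^{(i)}+d}+\varepsilon,\qquad \varepsilon\sim N(0,\sigma_i^2),
\end{equation}
independently of the other patients. There are $m=1+p+M$ parameters. The case $p=M$ is that of a common location parameter, and $p=1$ is that of common location and scale parameters. We write $c_i=1/\sigma_i^2$.

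A design $\xi$ consists of group proportions $\lambda_1,\ldots,\lambda_M$ and probability measures $\xi_i$ on $[0,d^{(i)}_{\max}]$. It is Bayesian $D$-optimal, or simply optimal, if it maximises the prior expectation $\Phi(\xi)$ of the log-determinant of the information matrix. There is no restriction on the support. We assume $\E|\log|\theta_B||<\infty$, so that only the prior of the $\theta^{(i)}$ affects the problem. This prior is the distribution of
\begin{equation}\label{prior}
\theta^{(i)}=a_i\exp(LT_i),\qquad i=1,\ldots,M .
\end{equation}
Here $(T_1,\ldots,T_M)$ has a fixed distribution on $[0,1]^M$, and each $T_i$ has a continuous, strictly positive density $q_i$ on $[0,1]$, with distribution function $Q_i$. Thus $\theta^{(i)}$ ranges over $[a_i,b_i]$, where $b_i=a_ie^L$, and $q_i\equiv1$ gives the log-uniform prior. We assume $d^{(i)}_{\max}\ge b_i$. Otherwise $a_i>0$ and $d^{(i)}_{\max}$ may depend on $L$ in any way.

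The variables $U_i=Q_i(T_i)$ are uniform on $[0,1]$. Their joint distribution function $\mathcal C$ is the copula of the prior.

\subsection{Bayesian $D$-optimal designs}

In group $i$ put $x=\log(d/a_i)$ and $\tau_i=LT_i$, so that placebo is $x=-\infty$. Let
\[
u(z)=\frac1{1+e^{-z}},\qquad k(z)=u(z)\{1-u(z)\}.
\]
Up to an invertible linear map that does not depend on the design, the standardised gradient in group $i\in B$ is
\[
h_i(x)=\sqrt{c_i}\,\big[\{1-u(x-\tau_i)\}e_0+u(x-\tau_i)e_B+k(x-\tau_i)e_i\big],
\]
where $e_0$, $e_B$ $(B\in\mathcal P)$ and $e_1,\ldots,e_M$ are the $m$ unit vectors. We identify $\xi$ with $\nu=(\nu_1,\ldots,\nu_M)$, where $\nu_i$ is the image of $m\lambda_i\xi_i$ on the $x$-scale, and define
\[
N=\sum_{i=1}^M\int h_ih_i^T\,d\nu_i,\qquad \|g\|^2=g^TN^{-1}g=\sup_{v\neq0}\frac{(g^Tv)^2}{v^TNv}.
\]
Then $\Phi(\xi)$ equals $\E\log\det N$ up to an additive constant. An optimal design exists by compactness and upper semicontinuity. By the equivalence theorem (see \citet{cl} and Theorem 3.1 of \citet{sk}), it satisfies
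\begin{equation}\label{get}
\psi_i(x):=\E\|h_i(x)\|^2\le1\ \text{ on the design space},\qquad \psi_i=1\quad \nu_i\text{-a.e.}
\end{equation}
For later comparison we record a consequence of standard facts about orthogonal polynomials.

\begin{lemma}\label{single}
If $M=1$, then for every $L$ each optimal design has positive weight at $0$ and at $d^{(1)}_{\max}$.
\end{lemma}

\section{Bayesian $D$-optimal designs for wide priors}

\subsection{The limit law}\label{seclimit}

Let $\zeta=(\zeta_1,\ldots,\zeta_M)$ be finite measures on $[0,1]$ with total mass $|\zeta|$, and let $\rho_i$ be the density of the absolutely continuous part of $\zeta_i$. Define
\[
S_0=\sum_{i=1}^Mc_i\,\zeta_i([0,U_i]),\qquad S_B=\sum_{i\in B}c_i\,\zeta_i([U_i,1]).
\]
These are the amounts of information collected below and above the $ED_{50}$ values. The limiting criterion is
\begin{equation}\label{J}
J(\zeta)=\sum_{i=1}^M\int_0^1\log\rho_i\,dt+\E\log S_0+\sum_{B\in\mathcal P}\E\log S_B-|\zeta| .
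\end{equation}

\begin{lemma}\label{limitproblem}
The functional $J$ has a unique maximiser $\zeta^*$. It has mass $m$ and is absolutely continuous. Its densities are continuous on $(0,1)$, are bounded below by $1$, and satisfy
\begin{equation}\label{euler}
\frac1{\rho_i(t)}+H_i(t)=1,\qquad
H_i(t):=c_i\,\E\left[\frac{1\{t\le U_i\}}{S_0}+\frac{1\{t\ge U_i\}}{S_B}\right],
\end{equation}
for $i\in B$ and $0<t<1$. The system \eqref{euler} has no other positive integrable solution.
\end{lemma}

We denote these densities by $\rho_i^*$ and put $F_i(t)=\int_0^t\rho_i^*$. They depend only on the copula, the variances and the partition.

\begin{theorem}\label{limit}
Let $d_i(t)$ be the $t$-quantile of the prior of $\theta^{(i)}$. For any choice of optimal designs, as $L\to\infty$, we have $\lambda_i\to F_i(1)/m$ and
\[
\sup_{0\le t\le1}\Big|\lambda_i\,\xi_i\big([0,d_i(t)]\big)-\frac{F_i(t)}m\Big|\longrightarrow0,\qquad i=1,\ldots,M .
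\]
\end{theorem}

Since the $F_i$ are continuous, the largest weight of an optimal design tends to zero. In particular the number of support points diverges, in line with \citet{bd}. The limit is explicit for a single curve, and also for priors under which the $ED_{50}$ values move together.

\begin{corollary}\label{beta}
Suppose that $U_1=\ldots=U_M$, that the variances are equal and that the blocks have equal size. Then $\lambda_i\to1/M$ and $\xi_i([0,d_i(t)])\to F(t)$, where $F$ is the inverse of the distribution function of the $\mathrm{Beta}(1+1/M,\,1+p/M)$ distribution. For a single Emax curve,
\begin{equation}\label{cubic}
3F(t)^2-2F(t)^3=t .
\end{equation}
\end{corollary}

\subsection{The placebo arm}\label{secplacebo}

By Theorem \ref{limit} the weight of placebo always tends to zero, but by Lemma \ref{single} it need not reach zero. The next result gives a condition on the limit under which it does. Note that $\rho_i^*(0+)\in[1,\infty]$ exists by \eqref{euler}. We call the problem \emph{regular} if $\rho^*_i(0+)<\infty$ for all $i$.

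\begin{theorem}\label{placebo}
\begin{enumerate}
\item[(1)] For any choice of optimal designs, $\psi_i(-\infty)\to1-1/\rho_i^*(0+)$ as $L\to\infty$.
\item[(2)] If the problem is regular, there are constants $K$ and $L_0$ such that for $L\ge L_0$ every optimal design satisfies $\xi_i([0,a_i/K])=0$ for all $i$.
\item[(3)] If $p=1$ and $\rho_i^*(1-)<\infty$ for all $i$, there are constants $K$ and $L_0$ such that for $L\ge L_0$ no optimal design uses a dose above $Kb_i$ in any group $i$.
\end{enumerate}
\end{theorem}

Regularity thus means exactly that inequality \eqref{get} holds at placebo, in every group, with a margin that stays positive as $L\to\infty$. It is governed by the probability that all $ED_{50}$ values are small at once.

\begin{theorem}\label{test}
Consider the condition
\begin{equation}\label{integral}
\int_0^1\frac{\mathcal C(t,\ldots,t)}{t^2}\,dt<\infty .
\end{equation}
\begin{enumerate}
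\item[(1)] Condition \eqref{integral} is necessary for regularity.
\item[(2)] If the variances are equal, it is also sufficient.
\item[(3)] If $M\ge2$ and the copula has a bounded density, the problem is regular for arbitrary variances.
\end{enumerate}
\end{theorem}

Part (3) covers product priors. For $p=1$, the substitution $U_i\mapsto1-U_i$ exchanges the two ends of $[0,1]$ in \eqref{J}. We therefore obtain the following contrast to Lemma \ref{single}.

\begin{corollary}\label{product}
Let $M\ge2$ and let the $\theta^{(i)}$ be independent. For arbitrary fixed variances and all sufficiently large $L$, no Bayesian $D$-optimal design for model \eqref{model} contains placebo. If also $p=1$ and all ratios $d_{\max}^{(i)}/b_i$ exceed a constant independent of $L$, no such design contains any of the maximum doses.
\end{corollary}

Our proof does not give a numerical value for $L_0$. If $M\ge2$ and \eqref{integral} fails, patients accumulate at low doses and the margin at placebo vanishes, but we do not decide whether the dose $0$ itself is used.

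\subsection{A fixed prior and many groups}\label{secmany}

The loss of the placebo arm is not confined to extremely wide priors.

\begin{theorem}\label{many}
Let $p=1$, and let all groups have the same variance and the same design space $[0,d_{\max}]$. Let the $\theta^{(i)}$ be independent and log-uniform on a fixed interval $[a,b]$, where $b\le d_{\max}$ and $b/a\ge35$. Then for all sufficiently large $M$ no Bayesian $D$-optimal design contains placebo.
\end{theorem}

\section{Examples}\label{secex}

For a single curve, \eqref{cubic} gives $F(0.01)\approx0.059$, $F(0.1)\approx0.196$ and $F(0.25)\approx0.326$. In the limit almost a fifth of the patients receive doses in the lowest prior decile of the $ED_{50}$, and as many in the highest, whatever the density $q_1$. For two curves with only the location parameter in common, Corollary \ref{beta} gives $F^{3/2}(5-3F)=2t$. Half of the patients then receive doses above the $62\%$ prior quantile, since two plateaus but only one placebo effect have to be estimated.

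Next consider two groups with equal variances. For a Gaussian copula with correlation $r\in(-1,1)$, considering the sum of the two normal variables shows that $\mathcal C(t,t)=O(t^\kappa)$ for every $\kappa<2/(1+r)$. Hence \eqref{integral} holds and the placebo arm disappears, even for $r=0.99$. The Clayton copula with parameter $\gamma>0$ has $\mathcal C(t,t)=(2t^{-\gamma}-1)^{-1/\gamma}\ge2^{-1/\gamma}t$. Its limit density is unbounded, however small $\gamma$ is.

Finally, for $p=1$ we assess the simple design $\xi^\circ$ that distributes the doses of group $i$ according to the prior of $\theta^{(i)}$. Its group proportions $\lambda^\circ$ are chosen to maximise
\[
\Lambda(\lambda)=\sum_i\log\lambda_i+2\log\sum_ic_i\lambda_i .
\]
This design corresponds to the constant densities $\rho_i=m\lambda_i^\circ$, which exceed $1$ by the Lagrange conditions. Put $J_0=\Lambda(\lambda^\circ)+m\log m-m$. Concavity of the logarithm and $\E\log U_i=-1$ show that these densities give $J\ge J_0-2$. On the other hand, Jensen's inequality and $S_0S_B\le\{\sum_ic_iF_i(1)\}^2/4$ give $J(\zeta^*)\le J_0-\log4$. By \eqref{lower} and \eqref{value} below,
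\[
\liminf_{L\to\infty}\exp\Big\{\frac{\Phi(\xi^\circ)-\max\Phi}{m}\Big\}\ge\Big(\frac4{e^2}\Big)^{1/(M+2)} .
\]
For two groups the limiting efficiency therefore exceeds $85\%$, for every copula and all variances.

These findings concern estimation within model \eqref{model}. If a placebo arm is needed for other reasons, it has to be imposed as a constraint, because the Bayesian $D$-criterion may not provide one.

\appendix
\section{Appendix}

The letter $C$ denotes positive constants that depend neither on $L$ nor on the choice of the optimal design. We write $W=\max_iU_i$ and
\[
V_0=\|e_0\|^2,\qquad V_B=\|e_B\|^2,\qquad I_i(y)=\int k^2(x-y)\,d\nu_i(x).
\]
We use $\int k^2=1/6$, $k(z)\le e^{-|z|}$ and $|(\log k)'|\le1$.

By scaling, the optimal designs are exactly the maximisers of
\[
\Psi_L(\nu)=\E\log\det N-|\nu|
\]
over all finite measures. This gives \eqref{get} without further regularity conditions. Indeed, adding mass $s$ at $x$ yields $\E\log(1+s\|h_i(x)\|^2)\le s$. Dividing by $s$ and letting $s\downarrow0$ gives $\psi_i\le1$ by monotone convergence, and the equality statement follows from $\sum_i\int\|h_i\|^2d\nu_i=m=|\nu|$.

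We begin with two auxiliary results. Put $\delta=e^{-2}k(1)^2\min_{i,t}q_i(t)$. For $r\ge1$, call $\nu_i$ \emph{$r$-dense} on an interval if every open subinterval of length $r$ has mass at least $\delta r/L$.

\begin{lemma}\label{interp}
Let $i\in B$ and let $\nu_i$ be $r$-dense on $[s_0,s_1]$, where $s_1-s_0\ge5r$. The following bounds hold, with $C$ independent of $r$.
\begin{enumerate}
\item[(1)] If $s_1\le\tau_i$, then $V_0\le CL/(s_1-s_0)$ and
\[
\|h_i(x)-\sqrt{c_i}\,e_0\|^2\le CLe^{-2(s_1-5r-x)}\qquad(x\le s_1-5r).
\]
\item[(2)] If $\tau_i\le s_0$, then $V_B\le CL/(s_1-s_0)$ and
\[
\|h_i(x)-\sqrt{c_i}\,e_B\|^2\le CLe^{-2(x-s_0-5r)}\qquad(x\ge s_0+5r).
\]
\item[(3)] If $\tau_i\in[s_0,s_1]$, then $V_0$, $V_B$ and $\|e_i\|^2$ are at most $C_rL$, where $C_r$ may depend on $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $v\in\mathbb R^m$ and put $P(x)=v^Th_i(x)/\sqrt{c_i}$. This is a polynomial of degree at most two in $u=u(x-\tau_i)$ with value $v_0$ at $u=0$, and $v^TNv\ge c_i\int P^2d\nu_i$. Divide an open interval $\Delta\subset[s_0,s_1]$ of length $5r$ into five equal pieces. By averaging, the first, third and fifth pieces contain points $x_1,x_2,x_3$ with
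\begin{equation}\label{three}
\sum_{l=1}^3P(x_l)^2\le\frac L{\delta r}\int_\Delta P^2d\nu_i .
\end{equation}
These points are at least $1$ apart. Put $u_l=u(x_l-\tau_i)$.

In case (1) we have $u_{l+1}/u_l\ge e^{1/2}$, because $(\log u)'\ge1/2$ on $(-\infty,0]$. The Lagrange coefficients $\prod_{l'\ne l}u_{l'}/(u_{l'}-u_l)$ for extrapolation to $0$ are therefore bounded, so $v_0^2\le C\sum_lP(x_l)^2$. Summing \eqref{three} over at least $(s_1-s_0)/(10r)$ disjoint intervals $\Delta$ gives the bound on $V_0$.

Next take $\Delta=(s_1-5r,s_1)$ and interpolate at $0,u_1,u_2$. At a point $u\in[0,u_1]$, the Lagrange coefficients of $u_1$ and $u_2$ are at most $Cu/u_1\le2Ce^{x-x_1}$ in modulus. Hence
\[
\{P(x)-v_0\}^2\le Ce^{2(x-x_1)}\sum_{l=1}^3P(x_l)^2,
\]
which completes (1). Part (2) follows by reflection.

For (3) choose $\Delta$ with $\tau_i$ in its closure. The $u_l$ are then separated by a constant depending only on $r$, so \eqref{three} bounds $v_0^2+v_B^2+v_i^2$ by $C_rL\,v^TNv$.
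\end{proof}

\begin{lemma}\label{spread}
Let $\nu$ be optimal and $L\ge2$. Every open interval $\Delta\subset[0,L]$ of length $r$ satisfies
\[
\nu_i(\Delta)\ge\frac{2\delta r}L-3e^{-2r/3}\int_{\Delta^c}e^{-2\,\mathrm{dist}(x,\Delta)}\,d\nu_i(x).
\]
In particular, $\nu_i$ is $(2\log L)$-dense on $[0,L]$ for large $L$.
\end{lemma}

\begin{proof}
Taking $v=e_i$ in the definition of the norm and using \eqref{get}, we obtain
\begin{equation}\label{own}
\E\{k^2(y-\tau_i)/I_i(\tau_i)\}\le1,\qquad y\in[0,L].
\end{equation}
The event $|\tau_i-y|\le1$ has probability at least $\min q_i/L$, and on it $I_i(\tau_i)\le e^2I_i(y)$. Hence $I_i(y)\ge\delta/L$. Integration over the middle third of $\Delta$ gives
\[
\frac{\delta r}{3L}\le\frac{\nu_i(\Delta)}6+\frac{e^{-2r/3}}2\int_{\Delta^c}e^{-2\,\mathrm{dist}(x,\Delta)}\,d\nu_i(x).
\]
The last assertion follows because the integral is at most $m$.
\end{proof}

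\begin{proof}[\textbf{Proof of Lemma \ref{single}}]
An optimal design has at least three support points, so $N$ is nonsingular for every $\tau_1$ and $\psi_1$ is a smooth function of the dose. We have $\|h_1(x)\|^2=\sum_{l=0}^2P_l(u)^2$, where the $P_l$ are the orthonormal polynomials of the image of $\nu_1$ under $u=u(x-\tau_1)$. Their zeros lie strictly between the extreme support points. The derivative of $\psi_1$ with respect to the dose is therefore negative at and below the smallest support point. By \eqref{get}, this point is $0$ and is isolated in the support. The argument for $d_{\max}^{(1)}$ is the same.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{limitproblem}}]
The Donsker--Varadhan formula for relative entropy \citep[Lemma 1.4.3]{de} can be written as
\begin{equation}\label{dv}
\int_0^1\log\rho_i\,dt=\inf_g\Big\{\int g\,d\zeta_i-\int_0^1\log g\,dt-1\Big\},
\end{equation}
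where $g$ ranges over the positive continuous functions on $[0,1]$. The left-hand side is therefore weakly upper semicontinuous. Along a weakly convergent sequence, $S_0$ and the $S_B$ converge almost surely, since $U_i$ is almost surely not an atom of the limit. By Fatou's lemma $J$ is upper semicontinuous. Moreover, $J(\zeta)\le C+m\log|\zeta|-|\zeta|$, and $J$ is finite at Lebesgue measure. So a maximiser $\zeta$ exists, and scaling shows that $|\zeta|=m$.

Add $s\eta$ to $\zeta_i$, where $\eta$ is a finite measure whose absolutely continuous part has density $g$. Monotone convergence of the difference quotients as $s\downarrow0$ gives
\[
\int_0^1\frac g{\rho_i}\,dt+\int H_i\,d\eta\le|\eta| .
\]
Hence $H_i\le1$ everywhere and $1/\rho_i+H_i\le1$ almost everywhere. In particular, $1/S_0$ and $1/S_B$ are integrable and $\rho_i\ge1$. By Fubini's theorem,
\begin{equation}\label{trace}
M+\sum_i\int H_i\,d\zeta_i=M+1+p=m .
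\end{equation}
Since $|\zeta|=m$, this forces \eqref{euler} almost everywhere. It also forces the singular part of $\zeta_i$ to be concentrated on $\{H_i=1\}$.

For $t<t'$, the definition of $H_i$ gives
\[
|H_i(t)-H_i(t')|\le\int_t^{t'}\Big\{\frac1{\zeta_i([0,y])}+\frac1{\zeta_i([y,1])}\Big\}dy .
\]
Thus $H_i$ is Lipschitz near every interior point, and near an end-point at which $\zeta_i$ has an atom. If $H_i(t_0)=1$ at such a point, then $\rho_i(t)\ge1/(C|t-t_0|)$ nearby, which is not integrable. So $H_i<1$ on $(0,1)$, there is no singular part, and $\rho_i=1/(1-H_i)$ is continuous on $(0,1)$. Uniqueness follows because $J$ is strictly concave in the densities.

Conversely, let $\zeta$ have positive integrable densities satisfying \eqref{euler}. Then $|\zeta|=m$ by \eqref{trace}. For any $\zeta'$, the inequality $\log y\le y-1$ gives
\[
J(\zeta')-J(\zeta)\le\sum_i\Big\{\int_0^1\frac{\rho_i'}{\rho_i}\,dt+\int H_i\,d\zeta_i'\Big\}-|\zeta'| .
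\]
The right-hand side vanishes for $\zeta'=\zeta^*$, so $\zeta=\zeta^*$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{limit}}]
Let $R$ be the matrix $N$ rescaled to have unit diagonal. Then
\begin{equation}\label{hadamard}
\log\det N=\log N_{00}+\sum_B\log N_{BB}+\sum_i\log\{c_iI_i(\tau_i)\}+\log\det R,
\end{equation}
and $\log\det R\le0$ by Hadamard's inequality. Put $\kappa_L=\sum_i\E\log\{c_iq_i(T_i)/(6L)\}$. Extend $Q_i$ by $0$ and $1$ outside $[0,1]$, and let $\zeta_{i,L}$ be the image of $\nu_i$ under $x\mapsto Q_i(x/L)$.

If $|Q_i(x/L)-U_i|\ge\epsilon$, then $|x-\tau_i|\ge\epsilon L/\max q_i$. Consequently,
\begin{equation}\label{diag}
\zeta_L\to\zeta\text{ weakly}\quad\Longrightarrow\quad N_{00}\to S_0\ \text{ and }\ N_{BB}\to S_B\ \text{ almost surely.}
\end{equation}

\emph{Lower bound.} Let $\zeta$ have bounded densities $\rho_i\ge1$ that are continuous on $(0,1)$. Let $\nu_i$ have the density $\rho_i(Q_i(x/L))\,q_i(x/L)/L$ on $[0,L]$, so that $\zeta_L=\zeta$. Almost surely $6LI_i(\tau_i)\to\rho_i(U_i)q_i(T_i)$. All off-diagonal entries of $N$ are $O(1/L)$, and those between two of the coordinates $1,\ldots,M$ vanish. Hence $R$ tends to the identity almost surely.

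The $\nu_i$ are $1$-dense on $[0,L]$. Lemma \ref{interp} gives $\|e_i\|^2\le CL$, $V_0\le C/T_1$ and $V_B\le C/(1-T_i)$ for $i\in B$, where part (3) is used within distance $5$ of the end-points. By Hadamard's inequality for $N^{-1}$,
\[
L^M\det N\ge C^{-1}T_1\prod_i(1-T_i).
\]
The logarithm of the right-hand side is integrable. Fatou's lemma applied to \eqref{hadamard} therefore yields
\begin{equation}\label{lower}
\liminf_{L\to\infty}\{\Psi_L(\nu)-\kappa_L\}\ge J(\zeta).
\end{equation}
Taking $\rho_i=\min(\rho_i^*,n)$ and letting $n\to\infty$, we obtain $\liminf(\max\Psi_L-\kappa_L)\ge J(\zeta^*)$ by monotone convergence.

\emph{Upper bound.} Now let $\nu$ be optimal, and pass to a subsequence along which $\zeta_L\to\zeta$ weakly. Let $g$ be positive and continuous. Since $6k^2$ is a probability density and $g\circ Q_i$ is uniformly continuous,
\[
\E\Big\{g(U_i)\frac{6LI_i(\tau_i)}{q_i(T_i)}\Big\}
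=\int\!\!\int_0^L6k^2(x-y)\,g(Q_i(y/L))\,dy\,d\nu_i(x)\le\int g\,d\zeta_{i,L}+o(1).
\]
The inequality $\log z\le gz-\log g-1$ and \eqref{dv} now give
\[
\limsup\E\log\{6LI_i(\tau_i)/q_i(T_i)\}\le\int_0^1\log\rho_i\,dt .
\]
The entries $N_{00}$ and $N_{BB}$ are bounded above, so \eqref{diag} and Fatou's lemma apply to their logarithms. Altogether,
\[
\limsup\{\max\Psi_L-\kappa_L-\E\log\det R\}\le J(\zeta)\le J(\zeta^*).
\]
Comparison with the lower bound shows that $\zeta=\zeta^*$ and that
\begin{equation}\label{value}
\max\Psi_L-\kappa_L\to J(\zeta^*),\qquad \E\log\det R\to0 .
\end{equation}
By compactness these conclusions hold along the full sequence. As the $F_i$ are continuous, weak convergence implies the asserted uniform convergence.
\end{proof}

We note a consequence for later use. Since $R$ has trace $m$, the quantity $-\log\det R$ is the sum of $z-1-\log z$ over its eigenvalues $z$. By \eqref{value}, $R$ tends to the identity in probability. Together with \eqref{diag}, this shows that optimal designs satisfy
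\begin{equation}\label{variances}
V_0\to1/S_0,\qquad V_B\to1/S_B\qquad\text{in probability.}
\end{equation}
Here, and in the proofs of Theorems \ref{placebo} and \ref{test}, the quantities $S_0$, $S_B$ and $H_i$ refer to $\zeta^*$.

\begin{proof}[\textbf{Proof of Corollary \ref{beta}}]
We verify \eqref{euler} for $\rho_i=mF'/M$. In this case $S_0=mF(U_1)$ and $S_B=m\{1-F(U_1)\}/p$, where we take $c_i=1$ without loss of generality. Put $\omega(y)=y^{1/M}(1-y)^{p/M}$. After the substitution $s=F(t)$, equation \eqref{euler} becomes
\[
M\omega(s)+\int_s^1\frac{\omega(y)}y\,dy+p\int_0^s\frac{\omega(y)}{1-y}\,dy=m\int_0^1\omega(y)\,dy .
\]
The left-hand side has derivative zero. At $s=0$ the equation is the recursion $\mathrm B(\alpha,\beta)=\mathrm B(\alpha+1,\beta)(\alpha+\beta)/\alpha$ for the beta function, with $\alpha=1/M$ and $\beta=1+p/M$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{placebo}}]
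We have $\psi_i(-\infty)=c_i\E V_0$ and $1-1/\rho_i^*(0+)=H_i(0)=c_i\E(1/S_0)$. Part (1) therefore states that $\E V_0\to\E(1/S_0)$. If the problem is not regular, then $H_i(0)=1$ for some $i$. In that case $\E V_0\le\E(1/S_0)$ by \eqref{get}, and (1) follows from \eqref{variances} and Fatou's lemma.

From now on let the problem be regular. Then $H_i<1$ on $[0,1)$ and $F_i(t)\le Ct$. Hence $S_0\le CW$, and
\begin{equation}\label{W}
\E(1/W)<\infty .
\end{equation}
The main task is to dominate $V_0$ by $C/W$. For this we must exclude concentrations of the design on scales that Theorem \ref{limit} does not detect.

\emph{Step 1: choice of a heavy interval.} Let $A_0=[-\infty,1)$ and $A_j=[j,j+1)$ for integers $j\ge1$. We claim that
\begin{equation}\label{KL}
K_L=\max_{1\le i\le M}\ \max_{0\le j<L/2}\ \nu_i(A_j)\,(L/2-j)^2/L
\end{equation}
stays bounded as $L\to\infty$. The weighted maximum is the point-selection device of blow-up arguments for elliptic equations (compare \citet{pqs}).

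Suppose that $K_L\to\infty$ along a sequence of optimal designs, and let $(i,j)$ attain the maximum. We may assume that $i\in B$ is fixed and that $j/L\to t_0\in[0,1/2]$. Put
\[
w=\nu_i(A_j),\qquad D=L/2-j,\qquad s=j+D/2\ge L/4,\qquad r=2\log(wL).
\]
Since $K_L=wD^2/L$ and $w\le m$, we have $wL\to\infty$ and $D/\sqrt L\to\infty$. Hence
\[
r\to\infty,\qquad r=O(\log L)=o(D),\qquad r/L=o(w).
\]
By maximality, $\nu_l(A_{j'})\le16w$ for every group $l$ and every $j'\le L/2-D/4$. For $\Delta\subset[0,s]$ the integral in Lemma \ref{spread} is thus at most $Cw+me^{-D/2}=O(w)$. As $we^{-2r/3}=o(1/L)$, every $\nu_l$ is $r$-dense on $[0,s]$ for large $L$.

\emph{Step 2: a heavy interval contradicts optimality.} By \eqref{get},
\begin{equation}\label{average}
1=\E\Big\{\frac1w\int_{A_j}\|h_i(x)\|^2d\nu_i(x)\Big\}.
\end{equation}
The inner integral is at most $m$. The event $|\tau_i-j|\le7r$ therefore contributes $O(r/(wL))=o(1)$. It remains to consider the events
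\[
\Omega_+=\{\tau_i>j+7r\},\qquad\Omega_-=\{\tau_i<j-7r\}.
\]

On $\Omega_+$, let $l$ be a group with the largest $\tau_l$. Lemma \ref{interp}(1) for $\nu_l$ on $[0,\min(\tau_l,s)]$ gives $V_0\le C/W$. The same lemma for $\nu_i$ on $[0,\min(\tau_i,s)]$, together with the bound $C/L$ on the density of $\tau_i$, gives
\[
\sup_{x\in A_j}\E\big[\|h_i(x)-\sqrt{c_i}\,e_0\|^2;\Omega_+\big]
\le C\int_{7r}^\infty e^{-2(z-5r)}dz+CLe^{10r-D}\to0 .
\]

On $\Omega_-$ we have $\tau_i<L/2$. Since $\nu_i$ is $(2\log L)$-dense on $[L/2,L]$, Lemma \ref{interp}(2) gives $V_B\le C$. The same lemma on $[\tau_i,\tau_i+5r]\subset[0,s]$ gives
\[
\sup_{x\in A_j}\E\big[\|h_i(x)-\sqrt{c_i}\,e_B\|^2;\Omega_-\big]\le C\int_{7r}^\infty e^{-2(z-5r)}dz\to0 .
\]

By \eqref{variances}, \eqref{W} and dominated convergence,
\[
c_i\E[V_0;\Omega_+]+c_i\E[V_B;\Omega_-]\to H_i(Q_i(t_0)).
\]
Minkowski's inequality shows that the right-hand side of \eqref{average} has the same limit. But $H_i(Q_i(t_0))<1$. This contradiction proves that $K_L$ is bounded.

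\emph{Step 3: conclusion.} By \eqref{KL}, $\nu_i(A_j)\le C/L$ for all $i$ and all $j\le3L/8$. Lemma \ref{spread} now shows that, for a fixed $r$ and large $L$, every $\nu_i$ is $r$-dense on $[0,L/4]$.

If $\max_l\tau_l\ge5r$, Lemma \ref{interp}(1) gives $V_0\le C/W$. Otherwise $W\le C/L$, and Lemma \ref{interp}(3) gives the same bound. Dominated convergence yields $\E V_0\to\E(1/S_0)$, which proves (1).

Let $x\le0$. Using Lemma \ref{interp}(1) if $\tau_i\ge5r$, and Lemma \ref{interp}(3) with $k(z)\le u(z)\le e^z$ otherwise, we obtain
\[
\E\|h_i(x)-\sqrt{c_i}\,e_0\|^2\le CL\,\E\, e^{2\{x-\min(\tau_i,L/4)\}}\le Ce^{2x}.
\]
Therefore $\psi_i(x)^{1/2}\le H_i(0)^{1/2}+o(1)+Ce^x$, uniformly in $x\le0$. Since $H_i(0)<1$, there are $K$ and $L_0$ such that $\psi_i<1$ on $[-\infty,-\log K]$ for $L\ge L_0$. Part (2) follows from \eqref{get}.

The proofs of Theorem \ref{limit} and of part (2) use only that the design spaces are closed subsets of $[-\infty,\infty]$ containing $[0,L]$. For $p=1$, the reflection $x\mapsto L-x$, $\tau_i\mapsto L-\tau_i$ preserves this property and exchanges $e_0$ with $e_B$. Hence (3) follows from (2).
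\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{test}}]
Since $\Prob(W\le t)=\mathcal C(t,\ldots,t)$, condition \eqref{integral} is equivalent to \eqref{W}. The latter was derived from regularity above, which proves (1).

For (2) and (3), suppose that the problem is not regular and let $i$ satisfy $H_i(0)=1$. Put $G_i(t)=c_i\E[1/S_0;\,U_i<t]$. By \eqref{euler} and $S_0\ge c_iF_i(U_i)$,
\[
1/F_i'\le G_i,\qquad G_i'\le1/F_i\qquad\text{almost everywhere.}
\]
Hence $G_i/F_i$ is non-increasing. As $G_i(1)=1$ and $F_i(1)\le m$, this gives $G_i\ge F_i/m$. Since $G_i$ is increasing, we conclude that
\begin{equation}\label{root}
F_i(t)\ge t/G_i(t),\qquad G_i(t)\ge\sqrt{t/m}.
\end{equation}

Under the assumptions of (3), choose $l\ne i$. As all densities $\rho^*_l$ are at least $1$, we have $S_0\ge(U_i+U_l)/C$. Therefore
\[
G_i(t)\le C\int_0^t\!\!\int_0^1\frac{dz\,dy}{y+z}=O\big(t\log(1/t)\big)\qquad(t\to0),
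\]
which contradicts \eqref{root}.

Under the assumptions of (2), take $c_i=1$. Then \eqref{root} holds for every group. With $G=\max_iG_i$ it gives $S_0\ge W/G(W)$, and also $G(t)t^{-3/4}\to\infty$ as $t\to0$. We use the classical device of P\'olya peaks. Maximising $G(y)y^{-3/4}$ over $[1/n,1]$ produces arbitrarily small $t$ such that
\[
G(y)\le G(t)(y/t)^{3/4}\qquad\text{for all }y\in[t,1].
\]
For such $t$ we have $G(W)\le8G(t)$ if $W\le16t$, and $G(W)/W\le G(t)/(2t)$ if $W>16t$. Choose $i$ with $G_i(t)=G(t)$. Since $\Prob(U_i<t)=t$,
\[
G(t)\le\E\Big[\frac{G(W)}W;\,U_i<t\Big]\le G(t)\Big\{8\,\E\Big[\frac1W;\,W\le16t\Big]+\frac12\Big\}.
\]
If \eqref{integral} holds, the expression in braces tends to $1/2$ as $t\to0$. This is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{many}}]
Here $L=\log(b/a)$ is fixed, $c_i=1$, and constants do not depend on $M$. By concavity and symmetry there is an optimal design of the form $(\eta_M,\ldots,\eta_M)$, where $\eta_M$ has mass $1+2/M$. By strict concavity of $\log\det$, all optimal designs have the same matrix $N$ almost surely. In view of \eqref{get} it suffices to show that $\E V_0\to0$ for the symmetric design. Passing to a subsequence, we may assume that $\eta_M$ converges weakly to a probability measure $\eta$.

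We first show that $\eta$ has at least two finite support points. Otherwise there is a real $y$ with $\int k^2(x-\tau)\,d\eta(x)\le k^2(y-\tau)$ for all $\tau$. By \eqref{own} and Fatou's lemma,
\[
g(x):=\E\{k^2(x-\tau_1)/k^2(y-\tau_1)\}\le1,\qquad x\in[0,L].
\]
The function $x\mapsto\E\log k(x-\tau_1)$ is strictly concave and symmetric about $L/2$. Jensen's inequality thus gives $g(L/2)>1$ unless $y=L/2$. If $y=L/2$, then $g(L/2)=1$ and
\[
g''(L/2)=\E\big[5\tanh^2\{(L/2-\tau_1)/2\}-1\big]=4-\frac{20}L\tanh\frac L4 .
\]
This expression increases with $L$. It is positive at $L=\log35$, because
\[
\frac{\sqrt{35}-1}{\sqrt{35}+1}<0.711<\frac{\log35}5 .
\]
In both cases we have a contradiction to $g\le1$.

There are consequently two disjoint compact intervals of positive doses whose masses under $\eta_M$ stay bounded away from zero. Take doses $d_1$ and $d_2$ in these intervals. For $v\in\mathbb R^m$ let $P_i(d)$ be the value of $v^Th_i$ at the dose $d$. Writing $\vartheta_i=\theta^{(i)}$, we have
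\[
(d+\vartheta_i)^2P_i(d)/d=v_0\vartheta_i^2/d+(v_0+v_B+v_i)\vartheta_i+v_Bd .
\]
Subtracting the values at $d_1$ and $d_2$ eliminates $v_i$ and gives
\[
\{v_0\vartheta_i^2/(d_1d_2)-v_B\}^2\le C\{P_i(d_1)^2+P_i(d_2)^2\}.
\]
Summing over $i$ and integrating over the two intervals, we obtain
\[
v_0^2Z_M\le C\,v^TNv,\qquad Z_M=\min_{z\in\mathbb R}\sum_{i=1}^M(\vartheta_i^2-z)^2 .
\]
Thus $V_0\le C/Z_M$. The sequence $Z_M$ increases to infinity almost surely. Since the $\vartheta_i^2$ are independent with a bounded density, $\Prob(Z_4\le y)=O(y^{3/2})$, so $1/Z_4$ is integrable. Dominated convergence gives $\E V_0\to0$.
\end{proof}

\end{document}
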